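\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Optimal Data Compression for Subsequent ERM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what a summary of a data set can retain about a model that is chosen
afterwards. For any distribution, the Fisher information in any $B$-bit summary
of $n$ independent examples is bounded, for all models simultaneously, by the
information in one non-uniform subsample plus the linear information in a few
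sums over the data. In the worst case $\Theta(B\ln n/(\ln\ln n)^2)$ examples and
sums are necessary and sufficient for this bound, and we determine the whole
tradeoff between the two. When the features to be added later range over a large
uncorrelated family, we find the local minimax excess risk at every compression
rate, including the constant. It is attained by the loss-proportional
subsampling of Mineiro and Karampatziakis followed by importance-weighted ERM.
In this setting no sketch or synthetic data set of the same length does better.
\end{abstract}

\section{Introduction}

Large data sets are usually reduced before a model is fitted to them, and often
before the model has been chosen. \citet{MK13} proposed a rule for this
situation. One fits a cheap \emph{compressing hypothesis} to all the data, keeps
each example with probability proportional to its loss (subject to a floor), and
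passes the importance-weighted result to empirical risk minimization (ERM) over
a richer, unknown class. Their guarantee deteriorates once the fraction kept
falls below the average loss of the compressing hypothesis. They likened this to
a threshold for lossless compression.

A compression threshold needs a converse, and a converse has to cover more than
subsamples. The same storage could hold a sketch, synthetic examples, or the
weights of a trained network. How much can an arbitrary summary tell us about a
model which its author did not know? Can it tell us more than a subsample?

For some models it can. The sum of a feature over all $n$ examples takes
$O(\ln n)$ bits to store accurately, and for a model built on that feature it may
be worth the entire data set. Our first result says that this is the only kind of
exception: every summary is dominated by a subsample and a short list of sums,
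neither of which depends on the subsequent model. If the subsequent model is
unpredictable enough, a short list of sums should then be useless. Our second
result confirms this and identifies the best summary exactly. It is the
loss-proportional subsample.

\subsection{Relation to Prior Work}

The literature on optimal subsampling compares subsamples with one another.
Sampling in proportion to the size of a residual or an influence function goes
back to \citet{Neyman34}, and has been developed for logistic regression and
M-estimation by \citet{FH14}, \citet{WZM18} and \citet{TB18}. \citet{KMT24} also
treat biased selection and imperfect surrogates. The upper bound in
Theorem~\ref{thm:exact} is the standard calculation from this line of work. What
is new is the matching lower bound against all encodings. These include distilled
data sets \citep{WZTE18}, which have been compared with subsamples empirically
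\citep{MMK26}.

Estimation from compressed data was studied by \citet{ZB88} and surveyed by
\citet{HA98}. The results closest to Theorem~\ref{thm:structure} are those of
\citet{BHO20} and \citet{BO21}, who bound the \emph{trace} of the Fisher
information of a given model after compression to $B$ bits. The bounds grow like
$B$ for sub-Gaussian scores, like $B^2$ for sub-exponential scores, and like
$2^B$ under a variance assumption. \citet{ACLST21} obtain sharp rates with several
examples per message for the particular problem of estimating a discrete
distribution. We bound the entire information operator, for all models at once
and with no tail assumption.

In the theory of sketching, uniform sampling is known to be essentially
space-optimal for itemset frequencies \citep{LMTU16} and for averages of parities
\citep{GMRSW25}. These are the closest precedents for Theorem~\ref{thm:exact}.
They are worst-case statements with unspecified constants, so they do not single
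out a sampling rule. At the other extreme, \citet{dH26} shows that preserving
every finite decision problem exactly requires a sufficient statistic.

Several ideas in our proofs are borrowed. Bounding first-order correlations by
entropy is the method of \citet{IMR14}, and our use of a drift is a discrete
analogue of \citet{Lehec13}. Separating a few revealed coordinates from a diffuse
remainder resembles presampling in cryptography \citep{Unruh07,CDGS18}. We also
use matrix concentration \citep{Tropp12} in a dimension-free form
\citep[cf.][]{Minsker17}, the pinning argument of \citet{Montanari08} and
\citet{RT12}, and the proof of the van Trees inequality \citep{GL95}.

\subsection{Contributions}

We prove a structure theorem for arbitrary summaries
(Theorem~\ref{thm:structure}). It shows that independent sampling together with
sums can replace any summary, with an arbitrarily small loss of Fisher information
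in every model (Corollary~\ref{cor:replace}). The tradeoff between examples and
sums is optimal up to constants at every point (Theorem~\ref{thm:tight}).

We then compute the smallest local minimax excess risk that a summary of a given
rate allows, when a compressing hypothesis is later extended by unknown features
(Theorem~\ref{thm:exact}). This turns the threshold suggested by \citet{MK13}
into a theorem about all encodings.

\section{Derivation of the Converse}

Consider a receiver who holds a summary of $B$ nats and forms the posterior law
of each example. The summary can raise the probability of the true value by a
factor of more than $\tau$. This costs about $\ln\tau$ nats, so it happens for
only about $B/\ln\tau$ examples, and these play the part of a subsample. For the
other examples the summary can only tilt the law mildly, which is what reporting
a sum does.

The difficulty is that this implicit subsample is chosen jointly, after looking
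at all the data. Its members could all push a model in the same direction, and
then $m$ of them could carry information of order $m^2$. We will show that they
cannot do so for many unrelated models at once. Convex duality converts this
statement into a single rule for independent sampling.

\subsection{An Arbitrary Summary}

Let $D$ be a distribution of full support on a finite set $\cX$, and let
$\X=(X_1,\ldots,X_n)\sim D^n$. No bound in this subsection depends on $|\cX|$.
Write $\ip{f}{f'}=\E_D[ff']$ and $\|f\|^2=\ip ff$. A \emph{score} is a function
$s:\cX\to\mathbb{R}$ with $\E_D[s]=0$.

\begin{definition}[Summary]
A summary is the finite-valued output $M$ of a possibly randomized map applied to
$\X$. Its size is the mutual information $I(\X;M)$ under $D$, in nats. Its
information about a score $s$ is
\[
J_M(s)=\E\Big[\Big(\E\Big[\sum_{i=1}^n s(X_i)\Bigm| M\Big]\Big)^2\Big].
\]
\end{definition}

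A message of $B$ bits has size at most $B$, and a shared random seed can be
appended to it for free. If $D_\theta$ is any smooth model with $D_0=D$ and score
$s$ at zero, then $J_M(s)$ is the Fisher information about $\theta$ in $M$ at
zero. The full sample has information $n\|s\|^2$.

Two summaries serve as benchmarks. If each example is kept independently with
probability $P(X_i)$, the kept examples contribute $n\E_D[Ps^2]$. If we report the
sums $\sum_i e_j(X_i)$ for orthonormal scores $e_1,\ldots,e_k$, linear
combinations of them recover $n\ip{s}{Ls}$, where $L$ is the projection onto the
span of the $e_j$. A random choice of sums gives an average of such projections,
whose trace is the expected number of sums.

\begin{theorem}\label{thm:structure}
Let $M$ be any summary of size at most $B$, where $B\ge1$. Let $\tau\ge8$ and put
\begin{equation}\label{eq:mk}
m=\frac{10B\ln(n\tau)}{\ln^2\tau},\qquad k=\frac{6B\tau}{\ln\tau}.
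\end{equation}
There are a function $P:\cX\to[0,\infty)$ with $n\E_D[P]\le m$ and a positive
semidefinite operator $L$ on scores with $\tr L\le k$, such that every score $s$
satisfies
\begin{equation}\label{eq:dom}
J_M(s)\le\Gamma(s):=n\E_D[Ps^2]+n\ip{s}{Ls}.
\end{equation}
Moreover, if $s>-1$, then the total variation distance between the laws of $M$
for examples drawn from $D$ and from $(1+s)D$ is at most
$(e^{n\|s\|^2}\Gamma(s))^{1/2}$.
\end{theorem}

All proofs are in the appendix. The last assertion says that $\Gamma$ also limits
every test against an alternative at distance $O(1/\sqrt n)$, the scale that the
full sample can resolve. The function $P$ and the eigenvalues of $L$ may exceed
one, but they can be turned into an actual scheme.

\begin{corollary}\label{cor:replace}
Let $\eta>0$. There is a scheme which keeps each example independently, with a
probability depending only on that example, and reports a random selection of
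sums, with the following properties. On average it outputs at most $2m/\eta$
examples and $2k/\eta$ sums. Its information about every score $s$ is at least
$J_M(s)/(1+\eta)$. This much is recovered by statistics that are additive over
the kept examples and linear in the kept sums.
\end{corollary}

Taking $\tau=8$ gives $O(B\ln n)$ examples and $O(B)$ sums. Taking
$\tau=n^{\epsilon}$ gives $O_\epsilon(B/\ln n)$ examples and $O(Bn^\epsilon)$ sums.
The choice $\tau=8\ln n/\ln\ln n$ balances the two at
\[
m\asymp k\asymp\frac{B\ln n}{(\ln\ln n)^2}.
\]
None of these pairs can be improved.

\begin{theorem}\label{thm:tight}
There are absolute constants $c_0>0$ and $n_0$ with the following property. Let
$n\ge n_0$, $\tau\ge8$ and $1\le B/\ln(2n\tau)\le\sqrt n$, and define $m,k$ by
\eqref{eq:mk}. There are a distribution and a summary of size at most $B$ such
that every pair $(P,L)$ satisfying \eqref{eq:dom} for all scores has
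$n\E_D[P]\ge c_0m$ or $\tr L\ge c_0k$.
\end{theorem}

The extremal summary lists the most frequent values in the sample. Naming one
value reveals several examples that agree with each other, which is the
correlation anticipated above.

\subsection{The Optimal Summary}

We return to the workflow of \citet{MK13}. Let $Z=Z(X)$ record the label of an
example and the real-valued prediction of the compressing hypothesis. Let
$\ell(t,Z)$ be the loss when that prediction is shifted by $t$. We assume that $Z$
has a fixed law on a finite set, that $\ell$ is convex and three times
continuously differentiable in $t$, and that
\[
g(z):=\partial_t\ell(0,z)\ne0\ \text{ for all }z,\qquad
c:=\E[\partial_t^2\ell(0,Z)]>0.
\]
The subsequent model adds a fixed number $d$ of features. They come from a set
$\Phi$ of $K$ candidates $\phi:\cX\to\{-1,1\}$, which satisfy
\[
\E_D[\phi\mid Z]=0,\qquad \E_D[\phi\phi'\mid Z]=0\quad(\phi\ne\phi').
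\]
Here $\cX$, $D$ and $\Phi$ vary with $n$, and we assume $\ln K/\ln^2n\to\infty$.
For example, an example might consist of $Z$ and $b\gg\ln^2n$ further independent
uniform bits, with $\Phi$ the nonconstant parities of those bits. In that case
$\ln K\sim\ln|\cX|$.

\begin{definition}[Subsequent task]
A task of radius $H$ consists of distinct $\phi_1,\ldots,\phi_d\in\Phi$ and
functions $\alpha_1,\ldots,\alpha_d$ of $Z$ with values in $[-H,H]$. The examples
are i.i.d.\ with density
\[
1+\frac1{\sqrt n}\sum_{l=1}^d\alpha_l(Z)\phi_l(X)
\]
with respect to $D$. The hypotheses are the vectors $\theta\in[-1,1]^d$, with loss
$\ell(\sum_l\theta_l\phi_l(X),Z)$. The summarizing map may depend on everything
except the task. The learner receives the summary and $\phi_1,\ldots,\phi_d$, and
selects a hypothesis. We write $\mathcal{E}_n(H)$ for its largest expected excess
risk over tasks of radius $H$.
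\end{definition}

No computational limit is placed on either party. For a rate $\rho\in(0,1]$, put
\begin{equation}\label{eq:P}
P_\rho(z)=\min\{1,\lambda|g(z)|\},\qquad
V(\rho)=\E\left[\frac{g(Z)^2}{P_\rho(Z)}\right],
\end{equation}
where $\lambda$ is chosen so that $\E[P_\rho(Z)]=\rho$. For exponential loss,
$|g|$ is the loss of the compressing hypothesis. For logistic loss, it is the
expected 0-1 loss of that hypothesis used as a randomized classifier. In both
cases \eqref{eq:P} is the rule of \citet{MK13} without the floor.

\begin{theorem}\label{thm:exact}
Fix $\rho\in(0,1]$ and $H>0$.
\begin{enumerate}
\item[(a)] For any summaries of size at most $(\rho+o(1))\,n\ln K$ and any learners,
\[
\liminf_{n\to\infty}n\,\mathcal{E}_n(H)\ge\frac{d\,V(\rho)}{2c}\,(1+C/H)^{-2},
\]
where $C$ depends only on $\rho$ and the law of $g(Z)$.
\item[(b)] Keep each example independently with probability $P_\rho(Z_i)$,
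stopping if $\lfloor\rho n+n^{2/3}\rfloor$ have been kept. This summary can be
written in $(\rho+o(1))\,n\ln|\cX|$ nats, and importance-weighted ERM on it satisfies
\[
\lim_{n\to\infty}n\,\mathcal{E}_n(H)=\frac{d\,V(\rho)}{2c}.
\]
\end{enumerate}
In particular, if $\ln K\sim\ln|\cX|$, then loss-proportional subsampling followed
by importance-weighted ERM is locally asymptotically minimax, as $H\to\infty$,
among all summaries of the same rate and all learners.
\end{theorem}

Some lower bound on $K$ is necessary, because one could otherwise report a
gradient sum for every candidate. Part (a) also needs more than
Theorem~\ref{thm:structure}. An exact minimax constant requires control of the
information at every nearby distribution, and those distributions depend on the
unknown features.

\section{Examples}

\subsection{Unbalanced labels}

Take logistic loss and a calibrated compressing hypothesis with predicted
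probability $p$. Then $g=p-Y$, where $Y\in\{0,1\}$ is the label. Let $R=\E|g|$ be
its randomized error rate, so that $V(1)=\E[g^2]=R/2$. Cauchy--Schwarz gives
$V(\rho)\ge R^2/\rho$. Also $g^2/P_\rho=\max\{g^2,|g|/\lambda\}$ and
$\rho\le\lambda R$. Hence
\[
\max\Big\{1,\frac{2R}{\rho}\Big\}\le\frac{V(\rho)}{V(1)}\le1+\frac{2R}{\rho}.
\]
When $\ln K\sim\ln|\cX|$, a summary can therefore stay within a constant factor
of the full-data excess risk if and only if its rate is at least of the order of
$R$. This is the threshold that \citet{MK13} observed for their own scheme.

If $p\le1/2$ is constant and $\rho\le2p$, then \eqref{eq:P} keeps equally many
examples of each label on average. The familiar practice of balancing the classes
is thus an optimal encoding. Keeping all positives and $j\ge1$ negatives per
positive gives $V(\rho)/V(1)=(1-p)(1+1/j)$. At $p\approx0.0029$, the label
frequency of the DNA data used by \citet{MK13}, the formula gives a factor of
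about $2$ at rate $0.58\%$. Uniform sampling at that rate costs a factor of about
$170$.

\subsection{Known and partly known models}

Let $S$ be a vector of scores, with Euclidean norm $|S|$. Summing \eqref{eq:dom}
over its coordinates gives
\begin{equation}\label{eq:trace}
\sum_l J_M(S_l)\le m\max_x|S(x)|^2+kn\,\|\E_D[SS^\top]\|_{\op}.
\end{equation}
For a known parametric model the left side is the trace of the Fisher information
in $M$. Write $\Sigma=\E_D[SS^\top]$. With $\tau=8$ the bound is
$O(B(\ln n\,\max|S|^2+n\|\Sigma\|_{\op}))$. From these two quantities, the
sub-exponential bound of \citet{BHO20} gives
$O(B^2(\max|S|^2+n\|\Sigma\|_{\op}))$ and their sub-Gaussian bound gives
$O(Bn\max|S|^2)$. Thus every model obeys the Gaussian bound
$O(Bn\|\Sigma\|_{\op})$ once $n/\ln n\ge\max|S|^2/\|\Sigma\|_{\op}$.

Now suppose the score will be $s_l$ with probability $w_l$, where $|s_l|\le1$. Take
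$S=(\sqrt{w_l}\,s_l)_l$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues
of $\Sigma$. Split $S$ into its projection on the top $\lceil k\rceil$ eigenvectors
and a remainder. Applying $J_M(s)\le n\|s\|^2$ to the first part and
\eqref{eq:trace} to the second yields
\[
\sum_l w_lJ_M(s_l)\le2m+4n\sum_{j\le\lceil k\rceil}\sigma_j.
\]
A summary can be worth many more than $m$ examples only if the possible models
share a few principal components.

\section{Conclusion}

Every summary is dominated in Fisher information by a subsample and a list of
sums, with an overhead that we have determined up to constants. When the
subsequent features are sufficiently unpredictable, loss-proportional subsampling
is exactly optimal among all encodings.

These results are local. They concern Fisher information and alternatives at
distance $O(1/\sqrt n)$, which is why the floor used by \citet{MK13} against
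distant hypotheses does not appear. The scheme in Corollary~\ref{cor:replace}
depends on $D$, is measured in examples and sums rather than bits, and is not
claimed to be efficiently computable. The optimal scheme in
Theorem~\ref{thm:exact} is explicit and is compared bit for bit.

\section{Appendix (Proofs)}

We use the following consequence of Lemmas 3.4 and 5.8 of \citet{Tropp12}.

\begin{theorem}[Matrix Chernoff bound]\label{thm:tropp}
Let $A_1,\ldots,A_n$ be independent positive semidefinite random matrices with
$\|A_i\|_{\op}\le1$, and let $\theta>0$. Then
\[
\E\tr\exp\Big(\theta\sum_iA_i\Big)\le\tr\exp\Big((e^\theta-1)\sum_i\E A_i\Big).
\]
\end{theorem}

\begin{lemma}\label{lem:split}
Let $\nu$ have density $r$ with respect to a distribution $\nu'$, and let
$\tau\ge8$. Then
\[
\nu(r>\tau)\le\frac{\KL(\nu\|\nu')}{\ln\tau-1},\qquad
\E_{\nu'}\big[(r1_{r\le\tau}-1)^2\big]\le\frac{2\tau}{\ln\tau}\KL(\nu\|\nu').
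\]
\end{lemma}
\begin{proof}
We have $\KL(\nu\|\nu')=\E_{\nu'}[\psi(r)]$, where $\psi(r)=r\ln r-r+1\ge0$. For
$r>\tau$ we have $\psi(r)\ge r(\ln\tau-1)\ge1$. This proves the first claim and
handles the region $r>\tau$ in the second. The ratio
\[
\frac{\psi(r)}{(r-1)^2}=\int_0^1\frac{1-t}{1+t(r-1)}\,dt
\]
decreases in $r$. For $r\le\tau$ it is therefore at least
$\psi(\tau)/\tau^2\ge(\ln\tau-1)/\tau\ge\ln\tau/(2\tau)$.
\end{proof}

For the next two lemmas, fix $M$, $B$ and $\tau$ as in
Theorem~\ref{thm:structure}. Let $r_i$ be the density with respect to $D$ of the
law of $X_i$ given $\mathcal{F}_{i-1}=\sigma(M,X_1,\ldots,X_{i-1})$. Define
\[
\xi_i=1_{r_i(X_i)>\tau},\qquad f_i=r_i1_{r_i\le\tau}-1,\qquad
\Delta(s)=\sum_i\xi_is(X_i)+\sum_i\ip{f_i}{s}.
\]
The expected divergence of the $i$th conditional law from $D$ is
$I(X_i;M,X_1,\ldots,X_{i-1})$. By independence and the chain rule, these add up
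to $I(\X;M)$. Lemma~\ref{lem:split} gives
\begin{equation}\label{eq:budget}
\E\sum_i\xi_i\le\frac{2B}{\ln\tau},\qquad
\E\sum_i\|f_i\|^2\le\frac{2B\tau}{\ln\tau}.
\end{equation}

\begin{lemma}\label{lem:drift}
Every score satisfies $J_M(s)\le\E[\Delta(s)^2]$. If $s>-1$, the total variation
distance in Theorem~\ref{thm:structure} is at most
$(e^{n\|s\|^2}\E[\Delta(s)^2])^{1/2}$.
\end{lemma}
\begin{proof}
Since $\E_D[s]=0$, we have
$\E[(1-\xi_i)s(X_i)\mid\mathcal{F}_{i-1}]=\ip{f_i}{s}$. Hence
$\E[\sum_is(X_i)\mid M]=\E[\Delta(s)\mid M]$, and Jensen's inequality gives the
first claim. For the second, put
\[
\Lambda=\prod_i(1+s(X_i)),\qquad
\Lambda'=\prod_i\frac{1+(1-\xi_i)s(X_i)}{1+\ip{f_i}{s}}.
\]
The $i$th factor of $\Lambda'$ is positive and has mean one given
$\mathcal{F}_{i-1}$, so $\E[\Lambda'\mid M]=1$. Also
\[
\Lambda/\Lambda'=\prod_i(1+\xi_is(X_i))(1+\ip{f_i}{s})\le e^{\Delta(s)}.
\]
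The likelihood ratio of $M$ is $\E[\Lambda\mid M]$, so the distance equals
\[
\tfrac12\E\big|\E[\Lambda-\Lambda'\mid M]\big|\le\E(\Lambda-\Lambda')_+
\le\E\big[\Lambda(1-e^{-\Delta(s)})_+\big]\le\E\big[\Lambda|\Delta(s)|\big].
\]
Apply Cauchy--Schwarz and $\E[\Lambda^2]=(1+\|s\|^2)^n$.
\end{proof}

\begin{lemma}\label{lem:vector}
For every finite vector of scores $S=(S_l)_l$,
\[
\sum_l\E[\Delta(S_l)^2]\le m\max_x|S(x)|^2+kn\,\|\E_D[SS^\top]\|_{\op}.
\]
\end{lemma}
\begin{proof}
By scaling assume $\max_x|S(x)|=1$, and put $b=n\|\E_D[SS^\top]\|_{\op}$. Every
function $f$ satisfies $|\E_D[fS]|^2\le(b/n)\|f\|^2$. By \eqref{eq:budget},
\begin{equation}\label{eq:smooth}
\E\Big|\sum_i\E_D[f_iS]\Big|^2\le b\,\E\sum_i\|f_i\|^2\le\frac{2B\tau b}{\ln\tau}.
\end{equation}

Next let $A=\sum_iS(X_i)S(X_i)^\top$. The eigenvalues $\mu_j$ of $\E A$ are at most
$b$ and add up to at most $n$. Apply Theorem~\ref{thm:tropp} with
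$\theta=\ln\tau$ and subtract the dimension from both sides. This gives
\[
\E\big[\tau^{\|A\|_{\op}}\big]-1\le\sum_j(e^{\tau\mu_j}-1)\le n\tau e^{\tau b}.
\]
Put $u=(\tau b+2\ln(n\tau))/\ln\tau$, so that
$n\,\E[\tau^{\|A\|_{\op}-u}]\le2/\tau$. However the $\xi_i$ depend on the data,
\[
\Big|\sum_i\xi_iS(X_i)\Big|^2\le\|A\|_{\op}\sum_i\xi_i
\le u\sum_i\xi_i+n\,\tau^{\|A\|_{\op}-u},
\]
where the last step uses $x_+\le\tau^x$. Take expectations and use
\eqref{eq:budget}, $\ln\tau\ge2$ and $B\ge1$:
\begin{equation}\label{eq:spike}
\E\Big|\sum_i\xi_iS(X_i)\Big|^2\le\frac{2Bu}{\ln\tau}+\frac2\tau
\le\frac{B\tau b}{\ln\tau}+\frac{5B\ln(n\tau)}{\ln^2\tau}.
\end{equation}
The left side of the lemma is at most twice the sum of \eqref{eq:smooth} and
\eqref{eq:spike}, which is $m+kb$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Consider a zero-sum game. The first player chooses $(P,L)$ within the stated
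budgets. The second chooses a positive semidefinite operator
$G=\sum_lS_l\otimes S_l$ of trace one on the space of scores. The first player
receives
\[
\sum_l\big(\Gamma(S_l)-\E[\Delta(S_l)^2]\big).
\]
Since $\Delta$ is linear, this depends on the $S_l$ only through $G$, and it is
affine in each player's choice. Both strategy sets are compact and convex.

Against a given $G$, the first player can put all the mass of $P$ at a maximizer
of $|S(x)|$, and all the trace of $L$ on a top eigenvector of $G$. The top
eigenvalue of $G$ is $\|\E_D[SS^\top]\|_{\op}$, so $\sum_l\Gamma(S_l)$ is then the
right side of Lemma~\ref{lem:vector}, and the payoff is nonnegative. By the
minimax theorem one pair $(P,L)$ has nonnegative payoff against every $G$. Taking
$G$ of rank one gives $\E[\Delta(s)^2]\le\Gamma(s)$ for all $s$. Now apply
Lemma~\ref{lem:drift}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:replace}]
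Write $L=\sum_j\sigma_je_j\otimes e_j$ with orthonormal scores $e_j$. Keep example
$i$ with probability $P'(X_i)=\min\{1,2P(X_i)/\eta\}$, and keep the sum
$\sum_ie_j(X_i)$ with probability $\sigma_j'=\min\{1,2\sigma_j/\eta\}$, using
independent coins. Let $Q_i$ and $Q_j'$ be the corresponding indicators. Let $\Pi$
be the orthogonal projection onto the random variables of the form
\[
\gamma_0+\sum_iQ_if(X_i)+\sum_j\gamma_jQ_j'\sum_ie_j(X_i),
\]
with $f$ and the $\gamma_j$ deterministic. These are functions of the output, so
it suffices to bound $J'(s):=\E[(\Pi\sum_is(X_i))^2]$ from below.

Let $\mathcal{W}$ be spanned by the scores $1_{\{x\}}-D(x)$ with $P'(x)=1$ and the
$e_j$ with $\sigma_j'=1$. Write $s=w+u$ with $w\in\mathcal{W}$ and
$u\perp\mathcal{W}$. Then $\sum_iw(X_i)$ is in the range of $\Pi$ and is orthogonal
to $\sum_iu(X_i)$, so $J'(s)=n\|w\|^2+J'(u)$. Furthermore $u(x)=0$ when $P'(x)=1$,
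and $\ip{u}{e_j}=0$ when $\sigma_j'=1$. The statistics
\[
\sum_iQ_iu(X_i)\qquad\text{and}\qquad\sum_j\ip{u}{e_j}Q_j'\sum_ie_j(X_i)
\]
therefore have covariances $(2n/\eta)\E_D[Pu^2]$ and $(2n/\eta)\ip{u}{Lu}$ with
$\sum_iu(X_i)$. Each has variance at most its covariance. Hence $J'(u)$ is at
least the larger covariance, which is at least $\Gamma(u)/\eta\ge J_M(u)/\eta$.
Since $\sqrt{J_M}$ is a seminorm,
\[
J_M(s)\le(1+\eta)\,n\|w\|^2+(1+1/\eta)J_M(u)\le(1+\eta)J'(s).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Put
\[
j=\Big\lfloor\frac{B}{\ln(2n\tau)}\Big\rfloor,\qquad
t=\max\Big\{1,\Big\lfloor\frac{\ln n}{8\ln\tau}\Big\rfloor\Big\},\qquad
N=\Big\lceil\frac{n\tau}{t}\Big\rceil,\qquad \mu=\frac nN.
\]
Then $t\asymp\ln(n\tau)/\ln\tau$ and $t/(2\tau)\le\mu\le t/\tau$. Let $D$ be uniform
on $N$ points, let $N_x$ count the occurrences of $x$, and let $M$ be a set of $j$
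most frequent points. Its size is at most $j\ln N\le B$.

For each $x$,
\[
\Pr(N_x\ge t)\ge\binom nt N^{-t}(1-1/N)^n\ge(\mu/t)^te^{-2\mu}\ge(3\tau)^{-t}.
\]
Since $(3\tau)^{t-1}\le n^{1/4}$, the expected number of such points is at least
$n^{3/4}/(3t)$. For large $n$ this exceeds both $2\sqrt n$ and $8$. The events
$\{N_x\ge t\}$ are negatively correlated \citep{DR98}, so the variance of their
number is at most its mean. By Chebyshev's inequality at least $j$ of them occur
with probability at least $1/2$. Thus $\E\sum_{x\in M}N_x\ge jt/2$.

Take the scores $s_x=1_{\{x\}}-1/N$. By Jensen's inequality and $\mu\le t/8$,
\[
\sum_xJ_M(s_x)\ge\E\sum_{x\in M}\big(\E[N_x\mid M]-\mu\big)^2
\ge j(t/2-\mu)^2\ge jt^2/8.
\]
On the other hand, $\sum_xs_x^2\le1$ pointwise, and
$\sum_x\ip{e}{s_x}^2=\|e\|^2/N$ for every score $e$. Summing \eqref{eq:dom} over
the $s_x$ gives
\[
jt^2/8\le n\E_D[P]+(t/\tau)\tr L.
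\]
Hence $n\E_D[P]\ge jt^2/16\asymp m$ or $\tr L\ge jt\tau/16\asymp k$.
\end{proof}

The rest of the appendix proves Theorem~\ref{thm:exact}. Implied constants may
depend on $d$, $H$, $\rho$, $\ell$, the law of $Z$, and the parameter $\eta$ below.
They are uniform over tasks.

\begin{lemma}\label{lem:risk}
For a task of radius $H$, let $\mathcal{R}(\theta)$ be the risk and put
$\gamma_l=\E[g(Z)\alpha_l(Z)]$. The risk minimizer is
$\theta^*=-\gamma/(c\sqrt n)+O(1/n)$, and
\[
\mathcal{R}(\theta)-\mathcal{R}(\theta^*)
=\big(c/2+O(|\theta|+n^{-1/2})\big)\,|\theta-\theta^*|^2.
\]
For each fixed $T$, uniformly in $\theta$,
\[
n(\mathcal{R}(\theta)-\mathcal{R}(\theta^*))
\ge(c/2)\min\{T^2,\,n|\theta-\theta^*|^2\}-o(1).
\]
\end{lemma}
\begin{proof}
The conditions on $\Phi$ give $\nabla\mathcal{R}(0)=\gamma/\sqrt n$ and
$\nabla^2\mathcal{R}(\theta)=cI+O(|\theta|+n^{-1/2})$. The first two claims follow
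from Taylor's theorem and convexity. They imply the third when
$|\theta-\theta^*|\le T/\sqrt n$. It extends to all $\theta$ because the risk is
nondecreasing along rays from $\theta^*$.
\end{proof}

We now set up the lower bound. We may permute the sample uniformly at random
before summarizing it. This does not change the law of $M$ under any task and does
not increase its size. So assume that the law of $(\X,M)$ is invariant under
permutations of the examples.

Let $a=g/P_\rho$ and $H'=H/\max|a|$. Draw $\omega=(\phi_1,\ldots,\phi_d)$ uniformly
among tuples of distinct candidates. For $\beta\in[-H',H']^d$ consider the task
with $\alpha_l=\beta_la$. Fix a coordinate $l$ and put
\[
s=a\phi_l,\qquad v=a\sum_{j=1}^d\beta_j\phi_j,\qquad
\Lambda=\prod_{i=1}^n\Big(1+\frac{v(X_i)}{\sqrt n}\Big).
\]
We write $\Lambda_{-i}$ and $\Lambda_{-i,-j}$ for this product with the indicated
factors removed. Until the proof of part (b), $\E$ refers to the reference law, in
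which $\X\sim D^n$ and $\omega$ is independent of $(\X,M)$. Multiplication by
$\Lambda$ gives the law under the task.

Both $s$ and $v$ are scores bounded by a constant $A\ge1$, so every subproduct of
$\Lambda$ has second moment at most $e^{A^2}$. The $K$ functions $a\phi$ are
orthogonal. For $u\in\{s,v\}$ and any $f$ not depending on $\omega$, Bessel's
inequality therefore gives
\begin{equation}\label{eq:bessel}
\E_\omega[\ip fu^2]=O(\|f\|^2/K).
\end{equation}
By duality, $\|\E_\omega[Fu]\|^2=O(\E_\omega[F^2]/K)$ for every function $F$ of
$\omega$. Now let $F$ depend on $\omega$ and on the examples other than $X_i$, and
let $\zeta$ be a function of $(\X,M)$ with $|\zeta|\le1$. Averaging first over
$\omega$ and then over $X_i$, we obtain
\begin{equation}\label{eq:single}
\big|\E[\zeta\,u(X_i)F]\big|\le\E\big|\E_\omega[u(X_i)F]\big|
=O\Big(\sqrt{\E[F^2]/K}\Big).
\end{equation}

The next lemma finds a subsample inside the summary which accounts for its
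information at every $\beta$.

\begin{lemma}\label{lem:hidden}
Fix $\eta\in(0,1/4)$. There are indicators $\xi_1,\ldots,\xi_n$, depending only on
$(\X,M)$, such that $n^{-1}\sum_i\E[\xi_i]\le\rho/(1-2\eta)+o(1)$ and
\[
W:=\frac1{\sqrt n}\sum_i(1-\xi_i)\,s(X_i)\,\Lambda_{-i}
\qquad\text{satisfies}\qquad
\E\big|\E[W\mid M,\omega]\big|=o(1),
\]
uniformly in $\beta$ and $l$.
\end{lemma}
\begin{proof}
Let $\iota_j=I(X_n;M,X_1,\ldots,X_j)$ for $0\le j<n$. This sequence is
nondecreasing. By symmetry, independence and the chain rule, it adds up to
$I(\X;M)$. Put $\kappa=\lceil\ln n\rceil$. For $j\le\kappa\lceil\sqrt n\rceil$ we
get $\iota_j\le I(\X;M)/(n-j)\le(\rho+o(1))\ln K$. By the pigeonhole principle some
$q\le\kappa(\lceil\sqrt n\rceil-1)$ satisfies
\[
\iota_{q+\kappa}-\iota_q=O(n^{-1/2}\ln K).
\]

Let $G=(M,X_1,\ldots,X_q)$. Set $\xi_i=1$ for $i\le q$. For $i>q$, let $r_i$ now be
the density with respect to $D$ of the law of $X_i$ given $G$, and let $\xi_i$
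indicate that $r_i(X_i)>K^{1-2\eta}$. Lemma~\ref{lem:split} gives
$\E[\xi_i]\le\iota_q/((1-2\eta)\ln K-1)$. Since $q=o(n)$, the first claim follows.

For $i>q$ and a set $T\not\ni i$ of at most $\kappa$ indices, let $r_{i,T}$ be the
density of $X_i$ given $(G,X_T)$. Let $\zeta_{i,T}$ indicate that $\xi_i=0$ and
$r_{i,T}(X_i)>K^{1-\eta}$. On this event $r_{i,T}(X_i)/r_i(X_i)>K^\eta$. Applying
Lemma~\ref{lem:split} to the two conditional laws gives
\begin{equation}\label{eq:zeta}
\E[\zeta_{i,T}]\le\frac{I(X_i;X_T\mid G)}{\eta\ln K-1}
\le\frac{\iota_{q+\kappa}-\iota_q}{\eta\ln K-1}=O(n^{-1/2}).
\end{equation}

Expand $\Lambda_{-i}=\sum_{T\not\ni i}n^{-|T|/2}v_T$, where
$v_T=\prod_{j\in T}v(X_j)$. We split $W=W_1+W_2+W_3$. The part $W_1$ collects the
terms with $|T|>\kappa$. In the other terms we write
$1-\xi_i=(1-\xi_i-\zeta_{i,T})+\zeta_{i,T}$, which gives $W_2$ and $W_3$
respectively. By the assumption on $K$, the number of pairs $(i,T)$ with
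$|T|\le\kappa$ is $e^{O(\ln^2n)}=K^{o(1)}$, and also $A^{\kappa}=K^{o(1)}$.

Given $\omega$, the $v_T$ are orthogonal. The terms of $\Lambda_{-i}$ with
$|T|>\kappa$ thus have a sum whose second moment is at most
$\sum_{j>\kappa}A^{2j}/j!=o(1/n)$. Summing over $i$ gives $\E|W_1|=o(1)$.

For $W_2$ we have
\[
\E\big[(1-\xi_i-\zeta_{i,T})\,s(X_i)\,v_T\bigm|G,X_T,\omega\big]=v_T\ip fs,
\]
where $f$ is $r_{i,T}$ restricted to the set on which $r_i\le K^{1-2\eta}$ and
$r_{i,T}\le K^{1-\eta}$. This $f$ does not depend on $\omega$, and
$\|f\|^2\le K^{1-\eta}$. By \eqref{eq:bessel}, $\E|\ip fs|=O(K^{-\eta/2})$. Hence
$\E|\E[W_2\mid M,\omega]|\le K^{o(1)-\eta/2}=o(1)$.

Finally, expand $\E[W_3^2]$ as a sum over pairs $(i,T)$ and $(i',T')$. If
$T\cup\{i\}\ne T'\cup\{i'\}$, some example occurs in exactly one factor $s$ or $v$.
By \eqref{eq:single}, all such pairs together contribute at most $K^{o(1)-1/2}$.
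There are at most $\binom njj^2$ pairs for which the two sets coincide and have $j$
elements. By \eqref{eq:zeta}, these contribute at most
\[
\sum_{j\ge1}\binom nj j^2\,n^{-j}A^{2j}\cdot O(n^{-1/2})=O(n^{-1/2}).
\]
So $\E|W_3|=o(1)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $V=V(\rho)=\E[ga]=\E[P_\rho a^2]$.

\emph{Part (a).} By convexity we may assume that the learner's output
$\hat\theta$ is a function of $(M,\omega)$. Let $\hat\beta$ be the projection of
$-c\sqrt n\,\hat\theta/V$ onto $[-H',H']^d$. For our tasks $\gamma=V\beta$, so
Lemma~\ref{lem:risk} with a large enough $T$ gives
\begin{equation}\label{eq:reduce}
n(\mathcal{R}(\hat\theta)-\mathcal{R}(\theta^*))
\ge\frac{V^2}{2c}\,|\hat\beta-\beta|^2-o(1).
\end{equation}

Take the indicators from Lemma~\ref{lem:hidden}. Differentiating in $\beta_l$ gives
\[
\partial_l\Lambda=W+\Lambda U,\qquad
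U=\frac1{\sqrt n}\sum_i\frac{\xi_is(X_i)}{1+v(X_i)/\sqrt n}.
\]
We first bound $\E[\Lambda U^2]$. Its off-diagonal terms are
$n^{-1}\E[\xi_i\xi_js(X_i)s(X_j)\Lambda_{-i,-j}]$. By \eqref{eq:single} they add up
to $O(n/\sqrt K)=o(1)$. Since $s^2=a^2$, the diagonal terms add up to
$(1+o(1))\,n^{-1}\sum_i\E[\xi_ia(Z_i)^2\Lambda]$. Here $\Lambda$ can be replaced by
one at a cost of $O(\sqrt{n/K})$, by \eqref{eq:single} and the identity
\[
\Lambda-1=\sum_j\frac{v(X_j)}{\sqrt n}\prod_{j'<j}\Big(1+\frac{v(X_{j'})}{\sqrt n}\Big).
\]
Now $a^2\ge\lambda^{-2}$, with equality wherever $P_\rho<1$. It follows that
$V=\lambda^{-2}\rho+\E[a^2-\lambda^{-2}]$, and that
\[
\E[\xi_ia(Z_i)^2]\le\lambda^{-2}\E[\xi_i]+\E[a^2-\lambda^{-2}]
=V+\lambda^{-2}(\E[\xi_i]-\rho).
\]
Therefore, uniformly in $\beta$,
\begin{equation}\label{eq:info}
\E[\Lambda U^2]\le V+4\eta\lambda^{-2}+o(1).
\end{equation}

Give $\beta$ the prior density $w(\beta)=\prod_j\cos^2(\pi\beta_j/(2H'))/H'$. It
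vanishes on the boundary of the cube, and
$\int(\partial_l\ln w)^2w\,d\beta=(\pi/H')^2$. Integration by parts and
$\E[\Lambda]=1$ give
\[
\int\E\big[(\hat\beta_l-\beta_l)\,\partial_l(w\Lambda)\big]\,d\beta=1.
\]
For fixed $\beta$, the factor $\hat\beta_l-\beta_l$ is a bounded function of
$(M,\omega)$. By Lemma~\ref{lem:hidden} the contribution of $W$ is $o(1)$, so
\[
\int\E\big[\Lambda\,(\hat\beta_l-\beta_l)(\partial_l\ln w+U)\big]\,w\,d\beta=1-o(1).
\]
By Cauchy--Schwarz, the triangle inequality and \eqref{eq:info},
\[
\liminf_{n\to\infty}\int\E\big[\Lambda\,(\hat\beta_l-\beta_l)^2\big]\,w\,d\beta
\ge\Big(\frac{\pi}{H'}+\sqrt{V+4\eta\lambda^{-2}}\Big)^{-2}.
\]
The left side does not depend on $\eta$, so let $\eta\to0$. Sum over $l$, use
\eqref{eq:reduce}, and bound the worst task from below by the average task. This
proves (a) with $C=\pi\max|a|/\sqrt V$.

\emph{Part (b).} Expectations are now under a fixed task. The law of $Z$ is the
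same as under $D$, because $\E_D[\phi\mid Z]=0$. The stated length is immediate
from the cap, and the cap is reached with probability $e^{-\Omega(n^{1/3})}$.
Without the cap, and with $Q_i$ indicating the kept examples, ERM minimizes
\[
\frac1n\sum_i\frac{Q_i}{P_\rho(Z_i)}\,\ell\Big(\sum_l\theta_l\phi_l(X_i),Z_i\Big).
\]
This is an average of i.i.d.\ convex functions with mean $\mathcal{R}$ and bounded
derivatives up to order three. Its gradient $\hat g$ at zero has mean
$\gamma/\sqrt n$, and each coordinate has variance $(V+O(1/n))/n$. By Hoeffding's
inequality, outside an event of probability $e^{-\Omega(n^{1/3})}$ we have
$|\hat g|\le n^{-1/3}$ and the Hessian at zero is $cI+O(n^{-1/3})$. In that case
Taylor's theorem and convexity give $\hat\theta=-\hat g/c+O(n^{-2/3})$. The excess
risk is bounded on the exceptional events. Lemma~\ref{lem:risk} now yields,
uniformly over tasks,
\[
n\,\E[\mathcal{R}(\hat\theta)-\mathcal{R}(\theta^*)]
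=\frac{n}{2c}\,\E\big|\hat g-\gamma/\sqrt n\big|^2+o(1)=\frac{dV}{2c}+o(1).\qedhere
\]
\end{proof}

\end{document}
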